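# Mixing efficiency of cross-tree Markov chain Monte Carlo algorithms with many species and long sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain Monte Carlo (MCMC) algorithm that proposes a new phylogeny must also propose its branch lengths, and experiments show that this choice matters greatly. Here we determine the order of the run length needed to estimate posterior split probabilities for $s$ species and $n$ sites. We assume the Jukes–Cantor model, a uniform prior on topologies, and independent branch lengths with a continuous positive prior density on a bounded interval $[0,g]$. The sequence length tends to infinity and exceeds a fixed power of $\log s$. Chains start in stationarity, and errors are averaged over data generated from the prior. Nearest-neighbor interchange (NNI) with direct transfer of branch lengths needs order $s$ iterations. With the same uniform choice of branches, even exact posterior proposals cannot improve this order. NNI and subtree pruning and regrafting with merged and split branches need order $s\sqrt n$. A new algorithm that works near short branches needs order $1+s/\sqrt n$, which is optimal among all chains that change a bounded number of splits per iteration.

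## 1 Introduction

Bayesian phylogenetics has depended on MCMC for three decades (Yang and Rannala, 1997; Larget and Simon, 1999). Each topology is a separate model with its own branch lengths, so the algorithms are trans-model samplers. Their main output is a list of posterior probabilities for splits, the bipartitions of the species defined by internal branches.

Jiao, Flouris and Yang (2026) analyzed the efficiency of trans-model samplers in simple examples and compared cross-tree moves on two real datasets. NNI with direct transfer, which keeps every branch length, was 17 to 21 times as efficient as moves that merge two branches and split a third. Earlier comparisons appear in Lakner et al. (2008) and Yang (2014). Jiao et al. suggested two causes for the poor mixing of phylogenetic MCMC: the many parameters, and the design of the moves. They also illustrated how larger datasets can make trans-model moves less efficient.

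Rigorous results have addressed other aspects of the problem. Sharp mixing results exist for uniformly distributed trees, without data (e.g., Féray and Teyssier, 2026). Mossel and Vigoda (2006) proved exponentially slow mixing for data from a mixture of trees. Štefankovič and Vigoda (2011) proved that a subtree pruning and regrafting (SPR) chain mixes in $O(s)$ steps from any start. Their chain maximizes or integrates over the branch lengths. They require very short branches of comparable length, and a number of sites exponential in $s$, so that one tree dominates the posterior. Gagnon (2021) studied the large-sample behavior of informed jumps between regular models.

These results leave several questions open. What do branch lengths cost when many parts of the tree are uncertain? Is the advantage of direct transfer a constant factor, or does it grow with the data? Must longer sequences mean longer runs? How efficient can a local algorithm be?

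We answer these questions for split probabilities, at stationarity and under a correctly specified model. We first study one short branch in a small tree, and show that distant parts of a large tree add little information about it. We then treat the general case. The algorithms update topology and branch lengths jointly, and no assumption is made about mixing within trees.

## 2 Overview of the model and the algorithms

### 2.1 Model and prior

A state $\omega$ is an unrooted binary tree on $s$ species together with its $2s-3$ branch lengths. Let $\Sigma(\omega)$ be the set of splits of its $s-3$ internal branches. Under the prior the topology is uniform. The lengths are independent, with a density $p$ that is continuous and positive on $[0,g]$. The bound $g$ is arbitrary.

The data $X$ are $n$ independent sites from the Jukes–Cantor model. Two species at distance $d$ agree at a site with probability $\frac14+\frac34\rho$, where $\rho=e^{-4d/3}$. The generating state is drawn from the prior. A posterior draw therefore has the same joint distribution with $X$ as the generating state.

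Limits are taken along any sequence with

$$n\to\infty,\qquad s\ge4,\qquad n\ge(\log s)^{5+32g}. \tag{1}$$

Thus $s$ may be fixed, or may grow faster than any power of $n$.

### 2.2 Within-tree and cross-tree moves

Each iteration attempts a cross-tree move with a fixed probability $p_1\in(0,1)$, and a within-tree move otherwise. The within-tree move picks a branch uniformly and adds to its length a uniform variable on $(-\sigma/\sqrt n,\sigma/\sqrt n)$, with $\sigma>0$ fixed. Proposals are accepted by the Metropolis–Hastings rule. We consider four algorithms.

*NNI$_0$ (direct transfer).* Pick an internal branch uniformly and propose either of the other two topologies around it with equal probability. Keep all lengths.

*NNI$_{\rm ms}$ (merge and split).* Pick uniformly an internal branch, one of the four subtrees around it, and one of the two target branches at its other end. Prune the subtree, merge the two branches left at the pruning point, and regraft at a uniform point of the target. The Hastings ratio is the target length divided by the merged length. This is the topology change used in the LOCAL move of Larget and Simon (1999).

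*SPR.* Pick a branch uniformly. Prune one of its two sides at random, or the tip if the branch is external. Pick the target uniformly in the remaining tree, excluding the merged branch, and stay put if there is none. Treat the lengths as in NNI$_{\rm ms}$. This is the baseline cross-tree move of Jiao et al.

*NNI$_{\rm foc}$ (focused).* Give an internal branch of length $t$ the weight $1/(1+nt^2)$, and pick one in proportion to its weight. The cross-tree move applies NNI with direct transfer there. The within-tree move starts there, takes $i\ge0$ random steps between adjacent branches with probability $2^{-i-1}$, and applies the sliding window to the branch reached. Its Hastings ratio is the new probability of picking the starting branch divided by the old one.

Weighting cross-tree moves toward short branches is an existing idea (Yang, 2014; Rannala and Yang, 2017). NNI$_{\rm foc}$ scales the weights with $n$ and uses them to direct the within-tree moves too.

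Below, $c$ and $C$ denote positive constants depending only on $g,p,p_1,\sigma$.

### 2.3 The mixing efficiency for split probabilities

Let $f_S$ be the indicator of split $S$ and $\pi_S$ its posterior probability. Draw $\omega_0$ from the posterior, run the chain, and put $\hat\pi_S=N^{-1}\sum_{i=0}^{N-1}f_S(\omega_i)$. Define

$$R(N)=\mathbb E\sum_S(\hat\pi_S-\pi_S)^2,\qquad V=R(1),\qquad {\rm ESS}(N)=\frac{V}{R(N)}.$$

The expectation is over both the data and the chain. This effective sample size equals $N$ for independent draws and 1 for a chain that never moves. Related measures are discussed by Lakner et al. (2008) and Magee et al. (2024).

**Theorem 1.** *Under the model of section 2.1 and condition (1), $V$ is of order $s/\sqrt n$. Define $\tau$ as follows.*

| Algorithm | NNI$_{\rm foc}$ | NNI$_0$ | NNI$_{\rm ms}$ | SPR |
|---|---|---|---|---|
| $\tau$ | $1+s/\sqrt n$ | $s$ | $s\sqrt n$ | $s\sqrt n$ |

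*For each algorithm, ${\rm ESS}(N)\to\infty$ if $N/\tau\to\infty$, and ${\rm ESS}(N)\to1$ if $N/\tau\to0$.*

Two independent posterior trees differ in $V$ splits on average. The theorem therefore covers posteriors with an unbounded number of uncertain branches. The next result shows that its first two entries are optimal in their classes.

**Theorem 2.** *Consider any stationary chain for the posterior, reversible or not.*

*(a) Suppose that the topology changes only through one NNI attempt per iteration at most, at a uniformly chosen internal branch. Then $R(N)\ge\{1-2N/(s-3)\}V$, whatever the branch-length proposals and within-tree moves.*

*(b) Suppose that at most $B$ splits are replaced per iteration. Then $R(N)\ge V-BN$.*

Both theorems are proved in section 4.

## 3 The case of one short branch

### 3.1 A small tree

A *frame* $\mathcal T$ is a finite tree with one node $v_0$ of degree four and all other internal nodes of degree three. The node $v_0$ can be resolved in three ways, $k=1,2,3$, by inserting a *focal branch* of length $t=u/\sqrt n$.

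Fix $K\ge1$. Let $k$ be uniform, and let $t$ have the density $p$ conditioned on $u\le K$. Let the lengths $\ell$ of the frame be independent, each with density $p$ or $p*p$. We observe $n$ sites at the leaves. Define the Bayes risk

$$r_n(\mathcal T)=\sum_{i=1}^3\mathbb E\operatorname{Var}(1\{k=i\}\mid\text{data}).$$

Let $\ell^\circ$ be the generating lengths. Put $h=\sqrt n(\ell-\ell^\circ)$, and let $\xi\in\mathbb R^3$ be $u$ times the $k$th unit vector. Write $P_k$ for the site-pattern distribution under resolution $k$. The three distributions coincide at $t=0$, and $P^\circ$ is their value at $(0,\ell^\circ)$. With derivatives taken at that point, define for all real vectors $\xi,h$

$$\dot P=\sum_k\xi_k\,\partial_tP_k+\sum_eh_e\,\partial_{\ell_e}P^\circ,\qquad J(\xi,h)=\sum_x\frac{\dot P(x)^2}{P^\circ(x)},\qquad \Gamma(\xi)=\min_hJ(\xi,h).$$

The quadratic form $\Gamma$ is the Fisher information about the focal branch when the other lengths are unknown.

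**Lemma 1.** *Fix a frame and $K$.*

*(a) $r_n(\mathcal T)\to\mathbb E\,r(\Gamma)$. Here $r$ is a continuous function from nonnegative quadratic forms on $\mathbb R^3$ to $(0,1]$, and depends only on $K$.*

*(b) For every $\epsilon>0$ and every sufficiently large $M$ there is a $B$ such that, for large $n$, the following holds with probability at least $1-\epsilon$. The three boxes $\{k\}\times[0,K]\times\{|h|_\infty\le M\}$ have total posterior probability at least $1-\epsilon$. On their union the posterior density varies by a factor of at most $B$.*

SI text 1 gives the proof, which is a Bernstein–von Mises argument (van der Vaart, 1998, ch. 10). Limits of this kind are familiar from the star-tree paradox (Yang, 2007; Susko, 2008).

### 3.2 Information from the rest of the tree

Lemma 1 cannot be applied to a whole tree of growing size, which may have far more parameters than sites. Errors in distant branch lengths might also reach the focal branch through the lengths in between. We control their effect by comparing two frames, in the way that free and fixed boundary conditions are compared in statistical physics.

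A *bush* is a random rooted tree in which each node independently has no children or two, with probability $\frac12$ each. It is finite almost surely. Take an infinite upward path $v_0,v_1,\dots$. Attach three independent bushes below $v_0$ and one to each other $v_j$. Give the branches independent lengths with density $p$. This is the limiting view from a contracted branch of a large uniform tree (Lemma 3).

For $j\ge1$, the frame $\mathcal T_j^-$ is the subtree below $v_j$, with the two branches at $v_j$ merged. For $j\ge0$, the frame $\mathcal T_j^+$ is the subtree below $v_j$ with $v_{j+1}$ added as a leaf. The first discards all outside data, while the second reveals the ancestral sequence at $v_{j+1}$. Let $\Gamma_j^-$ and $\Gamma_j^+$ be their information forms.

**Lemma 2.** *Almost surely, $\Gamma_j^-$ and $\Gamma_j^+$ converge to the same limit. Consequently $\mathbb E\,r(\Gamma_j^-)-\mathbb E\,r(\Gamma_j^+)\to0$.*

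*Proof.* Fix $\xi$, and index $h$ by the branches of the infinite tree. Discarding observations reduces Fisher information, so $\Gamma_j^-\le\Gamma_{j+1}^-$ and $\Gamma_j^-\le\Gamma_j^+$.

Next extend a minimizer for $\Gamma_j^+$ by zeros. In that direction the data of $\mathcal T_{j+1}^+$ are obtained from those of $\mathcal T_j^+$ through a fixed Markov kernel. Hence $\Gamma_{j+1}^+\le\Gamma_j^+$, and both sequences have finite limits.

Call $j$ *good* if the branch $e=v_jv_{j+1}$ has length at least $g/2$ and the bush at $v_{j+1}$ is a single leaf $z$. Almost surely there are infinitely many good $j$. Fix one, and let $\rho\le e^{-2g/3}$ and $\rho_z\ge e^{-4g/3}$ be the correlations across $e$ and across the branch to $z$.

Given the pattern below $v_j$, write the probability of nucleotide $y$ at $v_j$ as $\frac14+\mu_y$. The corresponding probabilities at $v_{j+1}$ and $z$ are $\frac14+\rho\mu_y$ and $\frac14+\rho\rho_z\mu_y$.

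Let $\tilde h$ be $h$ with $h_e$ replaced by $h_e+h_z$. Put $\nu=\dot\mu-\frac43(h_e+h_z)\mu$, where $\dot\mu$ is the derivative in direction $(\xi,h)$. The chain rule for Fisher information gives

$$J_j^+(\xi,\tilde h)-J_j^-(\xi,h)=\mathbb E_{P^\circ}\sum_y\frac{\rho^2\nu_y^2}{\frac14+\rho\mu_y},$$

$$J_{j+1}^-(\xi,h)-J_j^-(\xi,h)=\mathbb E_{P^\circ}\sum_y\frac{\rho^2\rho_z^2\nu_y^2}{\frac14+\rho\rho_z\mu_y}.$$

The first denominator is at least $(1-\rho)/4$, and the second is at most 1. So the first difference is at most $C_0$ times the second, where $C_0=4e^{8g/3}/(1-e^{-2g/3})>1$. Taking $h$ to minimize $J_{j+1}^-(\xi,\cdot)$ gives

$$\Gamma_j^+(\xi)\le C_0\Gamma_{j+1}^-(\xi)-(C_0-1)J_j^-(\xi,h)\le C_0\Gamma_{j+1}^-(\xi)-(C_0-1)\Gamma_j^-(\xi).$$

Thus $\Gamma_j^+-\Gamma_j^-\le C_0(\Gamma_{j+1}^--\Gamma_j^-)$ for every good $j$. The right side tends to zero, so the limits agree. The last assertion follows by bounded convergence. ∎

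## 4 The general case

### 4.1 Where posterior trees differ

Put $\Lambda=\log(sn)$, and choose the integer $D$ with $10\Lambda\le2^D<20\Lambda$. The *depth* of a rooted tree is the number of branches from its root to the nearest leaf.

For an internal branch $e$, take a nearest leaf in each of the four directions, breaking ties by label. Let $d_e$ be the total number of branches on the four paths from the ends of $e$ to these leaves. Put $\kappa_e=\exp(-\frac43gd_e)$.

**Lemma 3.** *For a uniform topology the following hold.*

*(a) With probability at least $1-C(sn)^{-5}$, both sides of every branch have depth less than $D$. Also $\mathbb E\sum_e\kappa_e^{-2}\le Cs$.*

*(b) Contract a uniformly chosen internal branch to a node $v_0$, and let $v_1,v_2,\dots$ be the path up to species $s$. For fixed $j$, as $s\to\infty$, the shape below $v_j$ converges in distribution to that of section 3.2. For every $s\ge4$, the three children of $v_0$ are leaves with probability at least $1/8$.*

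See SI text 2 for the proof. These are versions of results of Erdős et al. (1999) and Aldous (1991).

Call $(\omega,\omega')$ a *posterior pair* if each state has the posterior distribution given $X$. The two states may be dependent. Give an absent split length zero.

**Lemma 4.** *Let $\delta=C\Lambda^{1/2+8g}/\sqrt n$, with $C$ sufficiently large. For any posterior pair and large $n$, with probability at least $1-C(sn)^{-5}$, the two lengths of every split differ by at most $\delta$. This includes external branches.*

The proof, in SI text 3, uses the short-distance method of Erdős et al. (1999) and Daskalakis et al. (2011).

The *neighborhood* $H$ of an internal branch $e$ is the set of splits of the other branches reached from an end of $e$ by a path of at most $D$ branches. It has at most $80\Lambda$ members. We also write $H$ for the event that a tree contains all these splits.

Given $H$, the focal branch has three equally likely splits, and all lengths remain independent with density $p$. Every tree has $s-3$ neighborhoods, so $\sum_H\mathbb P(H)=s-3$. Let $H_K$ be the event that $H$ holds and the focal length is at most $K/\sqrt n$.

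For a fixed split $S$, the events $H$ that have $S$ among their three focal splits are disjoint. Indeed, the focal branch is either $S$ itself or the only branch of the tree that conflicts with $S$.

**Lemma 5.** *Fix $K\ge1$ and a posterior pair. Call $S\in\Sigma(\omega)\setminus\Sigma(\omega')$ ordinary if both states lie in $H_K$, where $H$ is the neighborhood of $S$ in $\omega$. The expected number of splits in $\Sigma(\omega)\setminus\Sigma(\omega')$ that are not ordinary is at most $\{C/K+o(1)\}s/\sqrt n$, uniformly over posterior pairs.*

This is proved in SI text 4.

### 4.2 Run lengths that are sufficient

Let $P$ be the transition kernel given $X$. Its Dirichlet form is $\mathcal E(G)=\frac12\mathbb E[\{G(\omega_1)-G(\omega_0)\}^2\mid X]$. Put

$$\varphi(\lambda)=N^{-2}\sum_{i,j=0}^{N-1}\lambda^{|i-j|},\qquad G_S=\varphi(P)f_S.$$

Then $0\le G_S\le1$. On $[-1,1]$ we have $0\le\varphi\le1$, and summing geometric series gives $(1-\lambda)\varphi\le4/N$. Since $P$ is reversible, the spectral theorem yields

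$$\sum_S\mathbb E\,\mathcal E(G_S)\le4V/N. \tag{2}$$

For independent posterior draws $\omega,\omega'$,

$$R(N)=\sum_S\mathbb E\operatorname{Cov}(f_S,G_S\mid X)=\mathbb E\sum_{S\in\Sigma(\omega)\setminus\Sigma(\omega')}\{G_S(\omega)-G_S(\omega')\}.$$

The ordinary terms with given $H$ and $S$ contribute $\mathbb E[\mathbb P(H_K\mid X)^2\operatorname{Cov}(f_S,G_S\mid X,H_K)]$. We take absolute values and bound one factor $\mathbb P(H_K\mid X)$ by 1.

Let $\bar{\mathbb E}$ refer to the following experiment. Draw $H$ with probability $\mathbb P(H)/(s-3)$, draw $S$ uniformly from its focal splits, and draw $(\omega,X)$ from the model given $H_K$. The ratio $\mathbb P(H_K)/\mathbb P(H)$ is of order $K/\sqrt n$, so Lemma 5 gives

$$R(N)\le\frac s{\sqrt n}\Big\{CK\,\bar{\mathbb E}\big|\operatorname{Cov}(f_S,G_S\mid X,H_K)\big|+\frac CK+o(1)\Big\}. \tag{3}$$

**(i) The order of $V$.** Taking $N=K=1$ in (3) gives $V\le Cs/\sqrt n$.

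For the lower bound, note that $V=\sum_S\mathbb E\operatorname{Var}(f_S\mid X)$ and that further conditioning reduces each term. Condition on the disjoint events $H_1$. Keep only those in which $v_0$ has three leaves as children, and reveal the sequence at $v_1$. The remaining problem is that of the four-leaf frame. Lemmas 1(a) and 3(b) give $V\ge cs/\sqrt n$ for large $n$.

Now suppose that $N/\tau\to\infty$. We show that the expectation in (3) tends to zero for each fixed $K$. Letting $K\to\infty$ then gives $R(N)=o(V)$. By passing to subsequences, we may assume that $s$ is constant or tends to infinity. Fix $\epsilon\in(0,1)$. Conditioning on $H$, $S$ and $H_K$ is implicit from here on.

**(ii) Conditioning on the outside.** Suppose that $s\to\infty$. By Lemma 2, choose $j$ with $\mathbb E\,r(\Gamma_j^-)-\mathbb E\,r(\Gamma_j^+)<\epsilon$. Retain a finite set of shapes below $v_j$ whose limiting probability exceeds $1-\epsilon$. Since $D\to\infty$, for large $n$ the neighborhood $H$ determines whether the shape is retained, and if so determines the frame $\mathcal T_j^+$. The other neighborhoods contribute at most $\epsilon+o(1)$ to the expectation in (3). We restrict all expectations below to retained shapes.

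Let $O$ consist of the sequence $Y$ at $v_{j+1}$, together with the topology and lengths outside the frame. By the Markov property, the posterior of $(k,t,\ell)$ given $(X,O)$ is that of section 3.1 for $\mathcal T_j^+$. On the other hand, $X$ contains the data for $\mathcal T_j^-$. Therefore

$$\bar{\mathbb E}\{\mathbb E(f_S\mid X,O)-\mathbb E(f_S\mid X)\}^2\le\bar{\mathbb E}\{r_n(\mathcal T_j^-)-r_n(\mathcal T_j^+)\}\le\epsilon+o(1). \tag{4}$$

The last step uses Lemmas 1(a) and 3(b), and the fact that the difference of risks is nonnegative for every shape.

If $s$ is constant, take the whole contracted tree as the frame and let $O$ be empty. The left side of (4) is then zero.

**(iii) Mixing inside the frame.** Consider the chain that uses the same proposals but targets the posterior given $(X,O)$. It rejects any proposal that leaves $H_K$ or alters the outside. Let $\mathcal E_O$ be its Dirichlet form.

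For each move, with proposal density $q$ and reverse density $q'$, the Metropolis–Hastings flow satisfies

$$\min\{\pi(\omega)q,\ \pi(\omega')q'\}\ge\sum_Y\min\{\pi(\omega,Y)q,\ \pi(\omega',Y)q'\},$$

where $\pi$ denotes the posterior given $X$. This is the usual comparison of marginal and augmented chains (cf. Andrieu and Vihola, 2016). The events $H$ are disjoint for fixed $S$, so (2) gives

$$\sum_H\sum_{S\text{ focal for }H}\mathbb P(H_K)\,\mathbb E\{\mathcal E_O(G_S)\mid H_K\}\le\frac{4V}N,\qquad\text{hence}\qquad\bar{\mathbb E}\,\mathcal E_O(G_S)\le\frac CN. \tag{5}$$

We claim that, for large $n$ and outside an event of probability at most $2\epsilon$,

$$\operatorname{Var}(G_S\mid X,O)\le\epsilon+C'\tau\,\mathcal E_O(G_S). \tag{6}$$

Here $c'$ and $C'$ may also depend on $K$, $\epsilon$ and the finite set of frames.

Take the boxes of Lemma 1(b), with $M\ge2K$. Their complement contributes at most $\epsilon$ to the variance. On their union the posterior is comparable to the uniform distribution, so it suffices to bound the uniform variance of $G_S$ there by $C'\tau\mathcal E_O(G_S)$.

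First consider the sliding windows. Each coordinate of $(u,h)$ is selected with probability at least $c'/\tau$. This is immediate for uniform selection. For NNI$_{\rm foc}$, the total weight outside the frame has expectation at most $Cs/\sqrt n$. With probability at least $1-\epsilon$, the total weight is thus at most $C'\tau$ throughout the boxes. The focal weight is at least $1/(1+K^2)$, and the walk from the focal branch reaches each branch of the frame with probability at least $c'$.

In the coordinates $(u,h)$ the window has fixed half-width $\sigma$. For the uniform distribution on a bounded interval such a move has a positive spectral gap, as one sees by chaining overlapping subintervals. By tensorization of variance, the uniform variance of $G_S$ within each box is at most $C'\tau\mathcal E_O(G_S)$.

Next consider two boxes $k\ne k'$. We find a random pair $(Z,Z')$ of points, one in each box, with two properties. Both marginal densities are at most $C'$, and the flow between the boxes is at least $c'/\tau$ times the law of the pair.

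For direct transfer, take $Z=(k,u,h)$ and $Z'=(k',u,h)$ with $(u,h)$ uniform. The move has proposal probability at least $c'/\tau$ in both directions.

For the other two algorithms, let $e(k)$ be the branch below $v_0$ that is paired with the upward branch in resolution $k$. Prune the subtree containing species $s$ and regraft it on $e(k')$. This choice has probability at least $c'/s$, even for SPR, because the remaining tree has bounded size. The new value $u'$ has density at least $1/(g\sqrt n)$ on $[0,K]$. The move is

$$(k,u,h)\longmapsto(k',\ u',\ h+u1_{e(k)}-u'1_{e(k')}).$$

It has unit Jacobian in $(u,u',h)$, and its reverse satisfies the same bounds. Take $u,u'$ uniform on $[0,K]$ and $h$ uniform on $|h|_\infty\le M-K$. The two ends of the move form the required pair.

Let $m_k$ be the uniform mean of $G_S$ on box $k$. In either case,

$$(m_k-m_{k'})^2\le3\,\mathbb E\big[\{m_k-G_S(Z)\}^2+\{G_S(Z)-G_S(Z')\}^2+\{G_S(Z')-m_{k'}\}^2\big],$$

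with the expectation over $(Z,Z')$. Each term is at most $C'\tau\mathcal E_O(G_S)$. Together with the bounds within boxes, this proves (6).

**(iv) Conclusion.** Split $f_S-\mathbb E(f_S\mid X)$ at $\mathbb E(f_S\mid X,O)$. Since both functions take values in $[0,1]$,

$$\bar{\mathbb E}|\operatorname{Cov}(f_S,G_S\mid X)|\le\bar{\mathbb E}\sqrt{\operatorname{Var}(G_S\mid X,O)}+\bar{\mathbb E}|\mathbb E(f_S\mid X,O)-\mathbb E(f_S\mid X)|.$$

By (4)–(6), the right side is at most $\sqrt{3\epsilon+C'\tau/N}+\sqrt{\epsilon+o(1)}$. As $\epsilon$ is arbitrary, the expectation in (3) tends to zero. Hence ${\rm ESS}(N)\to\infty$. ∎

### 4.3 Run lengths that are insufficient

Put $\Delta_j=\mathbb E|\Sigma(\omega_0)\setminus\Sigma(\omega_j)|$. For any stationary chain, expanding the covariances gives

$$R(N)=V-N^{-2}\sum_{i,j=0}^{N-1}\Delta_{|i-j|},\qquad 0\le\Delta_j\le j\Delta_1. \tag{7}$$

*Proof of Theorem 2.* In (b) we have $\Delta_1\le B$. In (a), at most one branch of the current tree can create or destroy a given split $S$ by NNI. Gains and losses are equally probable at stationarity. Given $X$, the probability of losing $S$ is therefore at most

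$$\frac{\min(\pi_S,1-\pi_S)}{s-3}\le\frac{2\pi_S(1-\pi_S)}{s-3}.$$

Thus $\Delta_1\le2V/(s-3)$. Both parts now follow from (7). ∎

Theorem 2 and the order of $V$ complete Theorem 1 for NNI$_0$ and NNI$_{\rm foc}$.

*Completion of Theorem 1 for NNI$_{\rm ms}$ and SPR.* Fix $\eta>0$. Let $\mathcal A$ be the set of moves that carry a subtree across exactly one internal branch, and whose target and merged branches both have length at least $\eta$. This set is closed under reversal. We first show that

$$\mathbb P(\text{a given iteration accepts a move in }\mathcal A)\le C/(\eta n). \tag{8}$$

Let $Q$ be the joint law of a prior draw $\omega$ and its proposal $\omega'$, and let $Q^T$ be its transpose. Neither depends on $X$. Write $L_\omega(X)$ for the likelihood. The accepted flow at $X$ is symmetric and at most $L_\omega(X)Q$, so it is also at most $L_{\omega'}(X)Q^T$. The probability in (8) is therefore at most

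$$2\int_{\mathcal A}\sum_X\min\{L_\omega(X),L_{\omega'}(X)\}\,dQ.$$

Suppose that the move crosses a branch $e$ of length $t$ and regrafts at distance $t'$ along the target. Consider the nearest leaves in the pruned subtree and in the other subtree at the same end of $e$. Their distance increases by $t+t'\le2g$, so their correlation changes by at least $c\kappa_e(t+t')$. Testing with their observed agreement and applying Hoeffding's inequality bounds the sum over $X$ by $2\exp\{-cn\kappa_e^2(t+t')^2\}$.

The joint density of $(t,t')$ on $\mathcal A$ is at most $C/\eta$. Integration gives $C/(\eta n\kappa_e^2)$. Each $e$ has eight such moves, each selected with probability at most $1/(s-3)$. Lemma 3(a) now gives (8).

Let $j\le N=o(s\sqrt n)$. Lemma 4 holds simultaneously for all pairs $(\omega_0,\omega_i)$ with $i\le j$, apart from an event contributing $o(s/\sqrt n)$ to $\Delta_j$. Divide the splits in $\Sigma(\omega_0)\setminus\Sigma(\omega_j)$ into three groups.

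1. Those longer than $K/\sqrt n$ in $\omega_0$ are not ordinary, so Lemma 5 applies.
2. Those of length at most $K/\sqrt n$ with an adjacent branch shorter than $2\eta$ have expected number at most $CK\eta s/\sqrt n$.
3. For each remaining split, the four adjacent splits persist with lengths at least $\eta$ up to time $j$. A regrafting destroys exactly the splits of the branches it crosses completely. The split can therefore be lost only through a move in $\mathcal A$.

Hence, uniformly in $j\le N$,

$$\Delta_j\le\{C/K+CK\eta+o(1)\}\frac s{\sqrt n}+\frac{CN}{\eta n}.$$

Let $n\to\infty$, then $\eta\to0$, then $K\to\infty$. This gives $\max_{j\le N}\Delta_j=o(V)$, and (7) gives ${\rm ESS}(N)\to1$. ∎

## 5 Discussion

### 5.1 Efficiency of cross-tree algorithms

The theorems separate the two causes of poor mixing suggested by Jiao et al. (2026). In our setting, the branch lengths do not change the order of the run length for NNI. Direct transfer with sliding windows already achieves the best order available to exact posterior proposals with uniform branch selection. The design of the moves matters much more. Merging and splitting costs a factor of $\sqrt n$, and focusing gains a further factor of order $\min(s,\sqrt n)$.

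The loss has a simple explanation. An uncertain branch has length of order $n^{-1/2}$, and a uniform regrafting point reproduces that scale with probability of order $n^{-1/2}$. SPR loses no further factor of $s$, because a typical branch cuts off a small clade and pruning the large side leaves few targets. This agrees qualitatively with Jiao et al., whose SPR and LOCAL moves had similar efficiencies, far below that of direct transfer.

### 5.2 Scope of the results

The results concern a chain that has reached stationarity and give no bound on burn-in. They describe the total error in split probabilities after a finite run, averaged over datasets. They do not bound the asymptotic variance for each dataset, or the error in the probability of a whole tree. Run length is counted in iterations, and the constants are not explicit.

The proofs use the correctness of the model, the uniform topology prior and the bound on branch lengths. Whether the same orders hold under misspecification remains open.

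## Supplemental Information

For species $a,b$, let $\hat\rho_{ab}$ be $\frac43$ times their observed proportion of agreement, minus $\frac13$. Then $|\hat\rho_{ab}|\le1$, and Hoeffding's inequality gives

$$\mathbb P(|\hat\rho_{ab}-\rho_{ab}|\ge y\mid\omega)\le2e^{-ny^2}. \tag{S1}$$

### SI text 1. Proof of Lemma 1

A frame has no node of degree two, so each of its lengths is a fixed linear combination of distances between leaves. Inserting the focal branch changes these distances by at most $K/\sqrt n$. The correlations are bounded away from zero. Hence (S1) supplies an estimator $\hat\ell$ for which $\sqrt n(\hat\ell-\ell^\circ)$ is tight.

The same holds with $\ell^\circ$ replaced by a posterior draw, since that draw has the same joint law with the data. The expected posterior probability of $|h|_\infty>M$ therefore tends to zero as $M\to\infty$, uniformly for large $n$.

Condition on $\ell^\circ$, which almost surely lies in the interior of its support. The pattern probabilities are smooth and positive near $(0,\ell^\circ)$. The prior density of $(k,u,h)$ is asymptotically constant on each bounded set. Taylor expansion gives the log likelihood ratio against $P^\circ$ as

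$$W_n(\xi,h)-\tfrac12J(\xi,h)+o_{\mathbb P}(1),\qquad W_n=n^{-1/2}\sum_{i=1}^n\frac{\dot P(x_i)}{P^\circ(x_i)},$$

uniformly on the boxes. Given the generating value $\xi^\circ$, the linear form $W_n$ converges to a Gaussian form. Its covariance is the bilinear form of $J$, and its mean is that form applied to $(\xi^\circ,0)$.

The oscillation of the log posterior density on the boxes is thus tight for almost every $\ell^\circ$. Averaging over $\ell^\circ$, and applying Markov's inequality to the posterior mass outside the boxes, proves (b).

The form $J(0,\cdot)$ is positive definite. Indeed, if $\dot P=0$ then all leaf distances have zero derivative, which forces $h=0$. The expansion and the tail bound now show that the posterior approaches, in total variation and in probability, the distribution proportional to $\exp(W_n-J/2)$.

Regard $\Gamma$ as a matrix. Integrating out $h$ leaves the density

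$$\text{constant}\times\exp(\xi^TZ_n-\tfrac12\xi^T\Gamma\xi)$$

on the three segments of length $K$, where $Z_n$ converges in distribution to $N(\Gamma\xi^\circ,\Gamma)$. Let $r(\Gamma)$ be the Bayes risk in this Gaussian problem, with $\xi^\circ$ uniform on the segments. Bounded convergence gives the limit in (a).

Every segment has positive posterior probability, so $r>0$. Continuity follows by writing the observation as $\Gamma\xi^\circ+\Gamma^{1/2}Z$, with $Z$ standard normal, and applying bounded convergence again. ∎

### SI text 2. Proof of Lemma 3

A uniform rooted labelled binary tree has the shape of a uniform plane binary tree. Let $c_m$ be the number of plane binary trees with $m$ leaves, a Catalan number. The number of ordered forests of $k$ such trees with $m$ leaves in all is $\frac{k}{2m-k}\binom{2m-k}{m}$.

With $k=2^d\le m$, the probability of depth at least $d$ is therefore

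$$k\,\frac{2m-1}{2m-k}\prod_{i=1}^{k-1}\frac{m-i}{2m-i}\le4k\,2^{-k}.$$

It is zero if $k>m$.

Given a split, its two sides are uniform rooted trees. Summing over the fewer than $4s$ sides proves the first part of (a). Given the four sets of species around an internal branch, the four subtrees are independent and uniform. The displayed bound controls every exponential moment of their depths, uniformly in their sizes. This proves the second part of (a).

For (b), root the tree at species $s$. Collapsing a subtree to a marked leaf shows that a specified plane subtree with $m$ leaves occurs $(s-m)c_{s-m}/c_{s-1}$ times on average. Thus a specified plane shape below $v_j$, with its focal branch marked, has probability

$$\frac{s-m}{s-3}\cdot\frac{c_{s-m}}{c_{s-1}}\longrightarrow4^{-(m-1)}.$$

In section 3.2, the same shape requires $j+3$ bushes, with $m_i$ leaves, and $j+1$ fair choices of left or right. Its probability is $2^{-(j+1)}\prod_i2^{-(2m_i-1)}=4^{-(m-1)}$. This proves convergence.

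Finally, there are two plane shapes with three leaves. Each has probability $c_{s-3}/c_{s-1}\ge1/16$. ∎

### SI text 3. Proof of Lemma 4

By Lemma 3(a) and (S1), the following holds with probability at least $1-C(sn)^{-5}$. All depths in both trees are less than $D$, and all correlations in both trees are within $3\sqrt{\Lambda/n}$ of their estimates.

Put $L=(2D+1)g+1$. A distance of at most $2L+g$ corresponds to a correlation of at least $c\Lambda^{-8g}$. By (1), $\delta\to0$. The distances $d,d'$ in the two trees therefore satisfy

$$|d_{ab}-d'_{ab}|\le\delta/2\quad\text{whenever}\quad\min(d_{ab},d'_{ab})\le2L+g.$$

Let $e$ be a branch of $\omega$ with split $A|B$ and length $t>\delta$. Let $U$ be the set of leaves within distance $L$ of $e$ in $\omega$. It meets both $A$ and $B$. For $a,a'\in A\cap U$ and $b,b'\in B\cap U$, with repetitions allowed,

$$d'_{ab}+d'_{a'b'}-d'_{aa'}-d'_{bb'}\ge2t-2\delta>0. \tag{S2}$$

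If the paths $aa'$ and $bb'$ met in $\omega'$, the left side would be at most zero. The subtrees of $\omega'$ spanned by $A\cap U$ and $B\cap U$ are thus disjoint, and some branch $e'$ separates them.

Call two leaves *close* if at most $2D+1$ branches join them in $\omega'$. A close pair with one member in each of $A$ and $B$ has distance at most $L$ in $\omega$, so both members lie in $U$. No such pair can lie on one side of $e'$.

The leaves on either side of $e'$ are connected through close pairs. To see this, root that side at $e'$ and assign to each node a nearest descendant leaf. Adjacent nodes receive close leaves, and every leaf is assigned to itself. It follows that each side lies wholly in $A$ or wholly in $B$. Hence $e'$ has the split $A|B$.

Now choose $a,a',b,b'$ to be nearest leaves in the four directions from $e'$, repeating a leaf if it is an end of $e'$. The pairs $ab$ and $a'b'$ are close, so all four leaves lie in $U$. The left side of (S2) is twice the length of $e'$, which is therefore at least $t-\delta$. Exchanging the two trees completes the proof. ∎

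### SI text 4. Proof of Lemma 5

Let $S\in\Sigma(\omega)\setminus\Sigma(\omega')$ have neighborhood $H$. The exceptional events of Lemmas 3(a) and 4 contribute $o(s/\sqrt n)$ to the expected count.

Outside these events, if $\omega'\notin H$, then both $S$ and some branch of $H$ have length at most $\delta$ in $\omega$. The expected number of such $S$ is at most

$$Cs\Lambda\delta^2\le Cs\Lambda^{2+16g}/n=o(s/\sqrt n),$$

by (1).

It remains to treat two states in the same $H$, with different resolutions and with at least one focal length above $K/\sqrt n$. We may assume that $H$ reaches a leaf in each direction. It then determines the four nearest leaves and $\kappa=\kappa_e$.

If resolution $k$ pairs these leaves as $ab|cd$, put $U_k=\hat\rho_{ab}\hat\rho_{cd}$. Under resolution $k$ with focal length $t$, the population value of $U_k-U_{k'}$ is at least

$$\kappa(1-e^{-8t/3})\ge c_0\kappa t\qquad(k'\ne k),$$

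where $c_0>0$ depends only on $g$. Consider the test that passes when

$$U_k-U_{k'}\ge c_0\kappa K/(2\sqrt n).$$

By (S1), each of the following has probability at most $8\exp\{-c\kappa^2(K+t\sqrt n)^2\}$:

- failing under resolution $k$ with focal length $t>K/\sqrt n$;
- passing under resolution $k'$ with any focal length $t$.

Integrate over the prior of $t$ and use $e^{-x}\le1/x$. Each error then has probability at most $C/(\kappa^2K\sqrt n)$ given $H$.

Suppose that $\omega$ has resolution $k$ and a focal length above $K/\sqrt n$, while $\omega'$ has resolution $k'$. The test depends only on $X$, so it errs for one of the two states. Each state has the same joint law with $X$ as the generating state. The event therefore has probability at most $C\,\mathbb P(H)/(\kappa^2K\sqrt n)$.

Sum over $k\ne k'$, over the two orders of the states, and over $H$. By Lemma 3(a), the total is at most $Cs/(K\sqrt n)$. ∎
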